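# The Memory Cost of Convergence Without an Interior Point in Diffusion Adaptive Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Projection-based diffusion algorithms have linear complexity and converge to a single point, provided that the property sets defined by the data satisfy an interior point assumption. This paper determines how much memory is needed in order to drop that assumption. We consider all deterministic algorithms that handle vectors only through inner products and linear combinations, with unlimited scalar storage and computation. Suppose that such an algorithm retains at most $m-4$ linearly independent vectors, where $m$ is the number of unknown parameters. Then there is a noiseless data stream on which its error never falls below 99% of the norm of the unknown vector, although every direction is excited infinitely often, at a fixed strength that depends on the algorithm. Hence, no such algorithm is both convergent and asymptotically optimal on all consistent streams. Conversely, we give a diffusion algorithm whose number of stored vectors tends to infinity as slowly as desired. It achieves strong convergence, consensus and asymptotic optimality in any real Hilbert space, whenever all but finitely many property sets share a point and the links used infinitely often form a strongly connected graph. Finally, for noiseless data, bounded regressors and any memory from $1$ to $m-4$, a nondecreasing lower bound $f(n)$ on the smallest eigenvalue of the accumulated regressor matrix suffices for identification if and only if $\sum_n f(n)/n^2=\infty$.**

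***Index Terms*—Adaptive filtering, adaptive projected subgradient method, consensus, diffusion networks, excitation, memory lower bounds, strong convergence.**

## I. Introduction

In set-theoretic adaptive learning, every measurement defines a closed convex *property set*, which consists of the parameter vectors that agree with it. A diffusion network looks for a point in these sets by alternating local projections with exchanges between neighbors. Three features are asked of such an algorithm:

- the cost per measurement should be linear in the number $m$ of unknowns;
- the estimates should asymptotically agree with the incoming data;
- the estimates of all the nodes should converge to one and the same point.

Chouvardas, Slavakis and Theodoridis [1] obtained all three with their combine-project-adapt protocol, which builds on the adaptive projected subgradient method (APSM) [2], [3] and on earlier diffusion schemes [4], [5]. Their analysis makes no statistical assumptions. As in [2], [3], however, convergence to a point is proved only when the intersection of the property sets has a nonempty relative interior. This fails for exact measurements, and it can fail when the noise bound is tight. Widening the sets restores the interior, but it also enlarges the set of possible limits. A stochastic analysis under bounded noise is given in [6].

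It is folklore that the basic projection algorithm needs some such assumption, since projections onto slowly rotating hyperplanes can circle around their common point forever. Recursive least squares (RLS) converges on every noiseless stream [7], but it stores an $m\times m$ matrix. For general convex sets, the shrinking projection method [10] and Steiner point methods for chasing convex bodies [11] need no interior, but they use the entire history. Haugazeau's method [8], [9] keeps a single halfspace, but its convergence theory requires conditions that link the sets over time. This leaves a basic question: *can some other algorithm of linear complexity converge on all consistent data, or is the additional memory unavoidable?*

We answer this question for the class of deterministic algorithms whose vector operations are inner products and linear combinations. This is the property that makes the APSM family suitable for kernel methods. The contributions are the following.

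- **Limited memory is not enough.** Every algorithm of this class that retains at most $m-4$ independent vectors fails on some consistent stream. Its error stays near the norm of the unknown vector, although every tail of the stream determines that vector (Theorem 1).
- **Any unbounded memory is enough.** A diffusion algorithm whose memory grows arbitrarily slowly converges strongly and reaches consensus on all consistent streams, under a minimal connectivity assumption (Theorem 2). The memory needed in $\mathbb R^m$ is therefore between $m-3$ and $m$ independent vectors. In an infinite dimensional space, a nondecreasing memory budget suffices exactly when it is unbounded.
- **Intermediate memory does not lower the excitation threshold.** For noiseless data, we find the exact growth rate of excitation that limited-memory algorithms need. It is the same for $1$ vector as for $m-4$ vectors, and the diffusion LMS attains it (Theorem 3).

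The closest lower bounds concern tradeoffs between memory and the number of samples or queries in regression and convex optimization [13]–[17]. For instance, Blanchard [17] shows, over a wide range of accuracies, that deterministic feasibility algorithms with subquadratically many bits need polynomially many queries in the inverse accuracy. Those results count bits, cover arbitrary algorithms, and concern a prescribed accuracy. Here the vector operations are restricted, but precision and time are unlimited, and convergence itself is shown to fail. The use of rotation invariance to construct hard data goes back to Nemirovsky and Yudin [18]. The new difficulty is to make an algorithm forget the same directions infinitely often, within one fixed finite dimensional space.

Section II formulates the problem, and Section III defines the class of algorithms. The impossibility result is stated in Section IV, the convergent diffusion algorithm in Section V, and the excitation threshold in Section VI. Appendix A collects preliminaries, and Appendices B–D contain the proofs.

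Vectors are written in boldface. The inner product and the norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The distance from a set $S$ is $d(\cdot,S)$, and $P_A$ is the orthogonal projection onto a subspace $A$. The symbol $\oplus$ denotes an orthogonal sum, $\succeq$ is the positive semidefinite order, and $\mathrm{col}\{\cdot\}$ stacks vectors.

## II. Problem Formulation

At time $n\ge1$, node $k\in\mathcal N=\{1,\dots,N\}$ receives a regressor $\mathbf u_{k,n}\in\mathbb R^m$ and a measurement

$$d_k(n)=\mathbf u_{k,n}^T\mathbf w^*+v_k(n).\tag{1}$$

For a noise bound $\epsilon\ge0$, the associated property set is the hyperslab

$$S_{k,n}=\{\mathbf w:\ |d_k(n)-\mathbf u_{k,n}^T\mathbf w|\le\epsilon\}.\tag{2}$$

A stream is *consistent* if there is an $n_0$ such that the sets $S_{k,n}$, for $k\in\mathcal N$ and $n>n_0$, have a common point. This corresponds to assumption a) of [1], and it permits finitely many outliers. The interior condition, assumption e) of [1], is not imposed.

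Let $\mathbf w_k(n)$ be the estimate of node $k$ after time $n$. We are interested in the following properties:

- *strong convergence*: every sequence $\mathbf w_k(n)$ converges in norm;
- *consensus*: $\|\mathbf w_k(n)-\mathbf w_l(n)\|\to0$ for all $k,l$;
- *asymptotic optimality*: $d(\mathbf w_k(n),S_{k,n+1})\to0$ for all $k$.

In [1], the last distance is measured to an intersection of several recent sets. That requirement is stronger, so our negative results apply to it as well.

A stream is *common* if all the nodes receive the same pair $(d(n),\mathbf u_n)$. A common stream is *recurrently exciting with strength* $\kappa>0$ if, for every $n$, there is a set $I$ of at most $4m$ instants later than $n$ such that

$$\sum_{t\in I}\mathbf u_t\mathbf u_t^T\succeq\kappa\mathbf I_m.\tag{3}$$

Unlike in persistent excitation, the instants in $I$ may be far apart.

## III. Learners With Limited Memory

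For the lower bounds, we regard the whole network as one machine, so that communication is free.

*Definition 1:* A *learner* is a deterministic machine that holds a finite list of vectors, initially fixed, and an unlimited scalar memory. At each time it performs two steps.

1) It reads the new measurements, and all the inner products among the vectors of its list and the new regressors.
2) It replaces its list by linear combinations of the old list and the new regressors. The coefficients are arbitrary functions of all the scalars read so far.

The estimates $\mathbf w_k(n)$ belong to the list. The learner has *memory at most* $q$ if, on every common stream, the list spans at most $q$ dimensions, both initially and after each time instant.

No continuity, time invariance or computability is required of the coefficients. Some examples follow.

- The hyperslab and Huber algorithms of [1], with a window of $Q$ sets, have memory at most $N+Q$. If the nodes use the same parameters and initial estimate, the memory is at most $Q+1$, whatever the network.
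- The LMS, the normalized LMS, the affine projection algorithm, their momentum and averaged versions, and Haugazeau's method have memory independent of $m$.
- The RLS algorithm, initialized with a multiple of the identity, can be implemented with memory $m$.

*Remark 1:* The definition does not cover operations that depend on the coordinates, such as proportionate updates, or the fast RLS algorithms that exploit a shift structure in the regressors. We also make no claim about randomized algorithms on streams chosen independently of their random choices. □

## IV. The Impossibility of Convergence With Limited Memory

*Theorem 1:* Let $\epsilon\ge0$ and $\delta\in(0,1]$. For every learner in $\mathbb R^m$ with memory at most $m-4$, there exist a vector $\mathbf w^*$ with $1\le\|\mathbf w^*\|\le1+\delta$, a constant $\kappa>0$, and a common stream with unit norm regressors, such that the following hold.

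1) **Consistency.** The noise in (1) has magnitude $\epsilon$, and the hyperslabs of every tail of the stream intersect exactly in $\{\mathbf w^*\}$. For $\epsilon=0$ the data are noiseless.

2) **Recurrent Excitation.** The stream satisfies (3).

3) **No Learning.** $\|\mathbf w_k(n)-\mathbf w^*\|\ge1$ for all $k$ and $n$.

4) **No Convergence to a Solution.** At every node, strong convergence or asymptotic optimality fails.

*Proof:* See Append B. ■

A learner with memory at most $q$ in an infinite dimensional Hilbert space can be restricted to a subspace of dimension $q+4$ that contains its initial list. Thus no learner with bounded memory is both strongly convergent and asymptotically optimal on all consistent streams in such a space.

The geometry of the proof is as follows. The regressors are kept orthogonal to a hidden component $\mathbf h$ of $\mathbf w^*$. Turning $\mathbf h$ by a small angle $\theta$ shortens it by only about $\theta^2/2$, so a long sequence of small turns can be almost free. To obtain (3), the turns must add up, infinitely often, to a fixed angle. But the learner may remember a turn, and then later turns must be orthogonal to it and do not add up.

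The core of the proof, Lemma 1, shows that every learner with limited memory can be led to forget all but a fraction $O(\theta)$ of each of infinitely many turns. The turns have a finite sum of squares and an infinite sum. Lemma 2 then aligns them, without changing any number that the learner reads.

## V. A Diffusion Algorithm With Slowly Growing Memory

In this section, the parameter space is any real Hilbert space $\mathcal H$, and the $S_{k,n}$ are arbitrary closed convex sets. Let $\mathcal N_k(n)\ni k$ be the nodes that $k$ hears from at time $n$. As in Haugazeau's method [8], [9], a vector $\mathbf a$ represents the halfspace

$$H(\mathbf a)=\{\mathbf x:\ \langle\mathbf x-\mathbf a,\mathbf a\rangle\ge0\},\qquad H(\mathbf 0)=\mathcal H.\tag{4}$$

The nodes cooperate by intersecting halfspaces, an idea that also underlies cutting-plane consensus [12]. The additional ingredient is a short list of past estimates, which we call *anchors*. Anchor $j$ rules out persistent oscillations larger than $2^{1-j}$.

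Fix a nondecreasing sequence of integers $J(n)\to\infty$. Node $k$ keeps its estimate, anchors $\mathbf a_{k,1},\dots,\mathbf a_{k,J(n)}$, and an integer radius $R_k(n)$. Initially $\mathbf w_k(0)=\mathbf 0$ and $R_k(0)=1$. Each anchor is $\mathbf 0$ when it is created.

*Algorithm 1:*

1) **Combine.** Let $R=\max_{l\in\mathcal N_k(n)}R_l(n)$. If $R>R_k(n)$, set all the anchors of node $k$ to $\mathbf 0$. Form

$$K=\bigcap_{l\in\mathcal N_k(n):\,R_l(n)=R}H(\mathbf w_l(n))\ \cap\ \bigcap_{j\le J(n)}H(\mathbf a_{k,j})\ \cap\ S_{k,n+1}.\tag{5}$$

2) **Project.** If $K$ has a point of norm at most $R$, let $\mathbf w_k(n+1)$ be its point of minimum norm, and set $R_k(n+1)=R$. Otherwise *restart*: set the estimate and the anchors to $\mathbf 0$, and set $R_k(n+1)=R+1$.

3) **Anchor.** Replace by $\mathbf w_k(n+1)$ every anchor $\mathbf a_{k,j}$ with $\|\mathbf w_k(n+1)-\mathbf a_{k,j}\|>2^{-j}$.

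Each node transmits one vector and one integer, and stores $J(n)+1$ vectors. For hyperslabs in $\mathbb R^m$, an update takes $O((|\mathcal N_k(n)|+J(n))^2m)$ operations, plus one quadratic program whose size does not depend on $m$. That program involves only inner products and measurements, so the algorithm is then a learner in the sense of Definition 1.

*Assumptions:*

a) The stream is consistent.

b) The directed links $l\to k$ for which $l\in\mathcal N_k(n)$ infinitely often form a strongly connected graph.

*Theorem 2:* Under assumptions a) and b), Algorithm 1 has the following properties, however slowly $J(n)$ grows.

1) **Finitely Many Restarts.** Every radius $R_k(n)$ is eventually constant.

2) **Asymptotic Optimality.** $\sum_n d(\mathbf w_k(n),S_{k,n+1})^2<\infty$ for every $k$, where the sum is over all sufficiently large $n$.

3) **Strong Convergence and Consensus.** There is a $\hat{\mathbf w}\in\mathcal H$ such that $\|\mathbf w_k(n)-\hat{\mathbf w}\|\to0$ for every $k$.

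*Proof:* See Appendix C. ■

*Remark 2:* A nonnegative convex loss $\Theta_{k,n+1}$, such as the Huber loss of [1], is handled by taking for $S_{k,n+1}$ the halfspace on which its linearization at $\mathbf w_k(n)$ is nonpositive. Assumption a) holds if all but finitely many losses vanish at a common point. For bounded subgradients, part 2) then gives $\Theta_{k,n+1}(\mathbf w_k(n))\to0$. We do not claim the monotone approximation property of [1]. □

*Remark 3:* The constant $\kappa$ in Theorem 1 must depend on the learner. Take one node, and one anchor with a tolerance $\tau$ in place of $2^{-j}$. The proof of Theorem 2 shows that part 2) still holds, and that the estimates eventually stay within $\tau$ of a fixed vector $\mathbf a$. For noiseless data with unit regressors, $\limsup|\mathbf u_n^T(\mathbf a-\mathbf w^*)|\le\tau$. Then (3) gives $\|\mathbf a-\mathbf w^*\|\le2\tau\sqrt{m/\kappa}$. So two vectors reach any prescribed accuracy when $\kappa$ is known, whereas $m-4$ vectors guarantee no progress when it is unknown. □

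## VI. The Excitation Threshold and the Diffusion LMS

A standard measure of the information in the data is

$$\lambda(n)=\lambda_{\min}\Big(\sum_{t\le n}\sum_{k\in\mathcal N}\mathbf u_{k,t}\mathbf u_{k,t}^T\Big).$$

Least squares recovers $\mathbf w^*$ from noiseless data as soon as $\lambda(n)>0$. With deterministic regressors and independent, identically distributed, zero mean noise of finite variance, $\lambda(n)\to\infty$ suffices [19]. Gradient algorithms are known to need much more. The conditions of Chen and Guo [20] allow the condition number of the accumulated matrix to grow only like a power of a logarithm. The next theorem shows that a barrier of this kind is common to all learners with limited memory.

The matching algorithm is the combine-adapt diffusion LMS [5] with step size $1/n$ and $\mathbf w_k(0)=\mathbf 0$:

$$\boldsymbol\phi_k=\sum_l c_{k,l}(n)\mathbf w_l(n-1),\qquad \mathbf w_k(n)=\boldsymbol\phi_k+\frac1n\big(d_k(n)-\mathbf u_{k,n}^T\boldsymbol\phi_k\big)\mathbf u_{k,n}.\tag{6}$$

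It has memory $1$. We assume that the combination matrices $\mathbf C(n)=[c_{k,l}(n)]$ are doubly stochastic and satisfy $\|\mathbf C(n)-\mathbf 1\mathbf 1^T/N\|\le\rho<1$.

*Theorem 3:* Consider noiseless streams with $\|\mathbf u_{k,n}\|\le1$. Let $f$ be nonnegative and nondecreasing, and let $\delta\in(0,1]$.

1) **Below the Threshold.** Suppose that $\sum_n f(n)/n^2<\infty$. For every learner with memory at most $m-4$, there is such a stream with $\|\mathbf w^*\|\le1+\delta$ and $\lambda(n)\ge f(n)$ for all large $n$, on which $\|\mathbf w_k(n)-\mathbf w^*\|\ge1$ for all $k$ and $n$.

2) **Above the Threshold.** If $\sum_n\lambda(n)/n^2=\infty$, then (6) converges to $\mathbf w^*$ at every node.

*Proof:* See Appendix D. ■

For example, one vector suffices if $\lambda(n)\ge n/\log n$ for large $n$, and $m-4$ vectors do not suffice if it is only known that $\lambda(n)\ge n/(\log n)^{1.01}$. Part 2) belongs to the line of work of [20]. It is included to show that part 1) is exact.

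## VII. Conclusion

Among deterministic algorithms built from inner products and linear combinations, none that stores a fixed number of vectors can dispense with the interior point assumption in all dimensions. Convergence to a solution on all consistent streams in $\mathbb R^m$ requires at least $m-3$ independent vectors, which is essentially the memory of RLS. On the other hand, an arbitrarily slow growth of the memory removes the assumption in every Hilbert space. The exact threshold within $\{m-3,\dots,m\}$ remains open, as do the cases excluded in Remark 1.

## Appendix A: Mathematical Preliminaries

We use the following standard facts.

**(A1)** A point $\mathbf x$ belongs to $H(\mathbf a)$ if and only if $\|\mathbf x\|^2\ge\|\mathbf a\|^2+\|\mathbf x-\mathbf a\|^2$. If $\mathbf z$ is the point of minimum norm of a closed convex set $K$, then $K\subset H(\mathbf z)$.

**(A2)** Let $X,Y$ be Euclidean spaces with $\dim X\le\dim Y$. Every linear isometry from a subspace of $X$ into $Y$ extends to a linear isometry from $X$ into $Y$.

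**(A3)** Let $s_1\ge s_2\ge\cdots$ be the singular values of a linear map $B$, padded with zeros. If $s_j(B)\ge\eta>0$, then $\|B\mathbf x\|\ge\eta\|\mathbf x\|$ on some subspace of dimension $j$. If $s_{j+1}(B)\le\eta$, then every subspace of dimension $j+1$ contains a unit vector $\mathbf x$ with $\|B\mathbf x\|\le\eta$.

**(A4)** For unit vectors $\mathbf a,\mathbf b\in\mathbb R^m$,

$$2\mathbf I_m-\mathbf a\mathbf a^T-\mathbf b\mathbf b^T\succeq(1-|\mathbf a^T\mathbf b|)\mathbf I_m\succeq\tfrac12\big(1-(\mathbf a^T\mathbf b)^2\big)\mathbf I_m.$$

**(A5)** The dual form of Hardy's inequality [21] states that

$$\sum_{t=1}^n\Big(\sum_{s=t}^n\frac{x_s}{s}\Big)^2\le4\sum_{s=1}^nx_s^2.$$

## Appendix B: Proof of Theorem 1

We first run the learner in an auxiliary infinite dimensional space, where new directions are always available. We then fold this run into $\mathbb R^m$.

*The Auxiliary Run:* A *script* is a sequence $(\theta_1,\theta_2,\dots)$ of nonnegative numbers, and its *energy* is $\sum_i\theta_i^2$. Work in an infinite dimensional Hilbert space, and reserve a unit vector $\mathbf e_\infty$, to which all the subspaces $V_i$ below are orthogonal. Let $L_0=V_0$ be the span of an isometric copy of the initial list, and put $\mathbf g_0=\mathbf 0$. Round $i\ge1$ consists of three steps.

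1) Choose a subspace $F_i\perp V_{i-1}$ of dimension $m-2-\dim L_{i-1}$, and a unit vector $\mathbf e_i\in F_i$. Put

$$V_i=V_{i-1}\oplus F_i,\qquad A_i=L_{i-1}\oplus F_i,\qquad \mathbf g_i=\mathbf g_{i-1}+\theta_i\mathbf e_i.$$

2) Present each vector $\mathbf u$ of an orthonormal basis of $A_i$ twice, with the measurements $\langle\mathbf u,\mathbf g_i\rangle+\epsilon$ and $\langle\mathbf u,\mathbf g_i\rangle-\epsilon$.

3) Let $L_i$ be the span of $\mathbf g_i$ and of the learner's list at the end of the round.

All choices follow a fixed rule, so the first $i$ rounds depend only on $\theta_1,\dots,\theta_i$. During round $i$ the list lies in $A_i$, and $\mathbf g_i\in L_i\subset A_i$.

By (A2), the spaces $A_i$ can be embedded isometrically in $\mathbb R^m$ one after another, with consecutive embeddings agreeing on $L_i$. The learner reads the same scalars on the embedded stream as in the auxiliary run. Hence the run is well defined, the memory bound applies to it, and

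$$\dim A_i=m-2,\qquad \dim L_i\le m-3.$$

In particular, $F_{i+1}\ne\{\mathbf 0\}$.

Write $\Pi_i=P_{L_i}$. If $\mathbf x\in V_i$, then $\mathbf x\perp F_{i+1}$, and therefore

$$\|\Pi_{i+1}\mathbf x\|\le\|P_{A_{i+1}}\mathbf x\|=\|\Pi_i\mathbf x\|.\tag{7}$$

Thus the part of an old direction that remains in memory can only shrink.

*Lemma 1 (Forgetting):* There exist an infinite script of energy at most $\delta^2$, a constant $C\ge1$, and rounds $i_p\le t_p$ with $t_p+1<i_{p+1}$, for $p\ge1$, such that

$$\sum_p\theta_{i_p}=\infty,\qquad \theta_{t_p+1}=0,\qquad \|\Pi_{t_p}\mathbf e_{i_p}\|\le C\theta_{i_p}.\tag{8}$$

*Proof:* Call a finite script *admissible* if its energy is less than $\delta^2$. Every script counts as an extension of itself.

*Step 1: The number of directions that cannot be erased.* For $j\ge0$, consider the following statement.

> $\mathsf F(j)$: For every admissible script, of length $i$ say, and all $E,\eta>0$, there is an admissible extension, of length $t$ say, that adds energy at most $E$ and satisfies $s_{j+1}(\Pi_t|_{V_i})\le\eta$.

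The statement $\mathsf F(m-3)$ holds, because $\Pi_t$ has rank at most $m-3$. Let $j$ be the smallest integer for which $\mathsf F(j)$ holds.

If $j\ge1$, then $\mathsf F(j-1)$ fails. Hence there are an admissible script $\sigma_0$ of length $i_0$, and constants $E_0>0$ and $\eta_0\in(0,1]$, such that

$$s_j(\Pi_t|_{V_{i_0}})\ge\eta_0\tag{9}$$

at the end of every extension of $\sigma_0$ that adds energy at most $E_0$. Here $E_0$ is taken small enough for all these extensions to be admissible. If $j=0$, let $\sigma_0$ be empty, $i_0=0$, $E_0=\delta^2/2$ and $\eta_0=1$; condition (9) is then not needed.

*Step 2: Construction of the script.* For an extension $\sigma$ of $\sigma_0$ of length $t$, let $E(\sigma)$ be the energy added to $\sigma_0$. Using the Frobenius norm, define

$$\tau(\sigma)=\|\Pi_t|_{V_{i_0}}\|_F^2\in[0,m],\qquad \Psi(\sigma)=\tau(\sigma)+M E(\sigma),\qquad M=\frac{2m}{E_0}.$$

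By (7), $\tau$ does not increase under extension. Put $\alpha_p=\alpha/p$, where $\alpha\in(0,1]$ is so small that $\sum_p\alpha_p^2\le E_0/4$. Starting from $\sigma_0$, stage $p$ extends the current script $\sigma$ as follows.

(i) Pass to an extension $\sigma'$ with $\Psi(\sigma')\le\Psi(\sigma)$, such that $\Psi(\sigma')$ is within $\alpha_p^2$ of the infimum of $\Psi$ over all finite extensions of $\sigma$.

(ii) Append the entry $\alpha_p$, and call this round $i_p$.

(iii) Use $\mathsf F(j)$ to add energy at most $\alpha_p^2$ and reach a script $\sigma''$, of length $t_p$, with

$$s_{j+1}(\Pi_{t_p}|_{V_{i_p}})\le\eta_0\alpha_p/4.\tag{10}$$

(iv) Append the entry $0$.

Steps (i) and (iv) do not increase $\Psi$, and each of (ii) and (iii) increases it by at most $M\alpha_p^2$. After every step we therefore have

$$ME\le\Psi\le m+2M\sum_p\alpha_p^2\le ME_0.$$

So the script stays admissible, step (iii) is legitimate, and (9) stays in force. Only the last assertion of (8) remains to be proved.

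*Step 3: The new direction is almost orthogonal to the old memory.* Fix $p$, and write

$$\mathbf e=\mathbf e_{i_p},\qquad \mathbf b=\Pi_{t_p}\mathbf e,\qquad B=\Pi_{t_p}|_{V_{i_0}},\qquad B_-=\Pi_{i_p-1}|_{V_{i_0}}.$$

For $\mathbf x\in V_{i_0}$ and real $\gamma$, (7) gives

$$\|B\mathbf x+\gamma\mathbf b\|^2\le\|P_{A_{i_p}}(\mathbf x+\gamma\mathbf e)\|^2=\|B_-\mathbf x\|^2+\gamma^2.$$

Taking $\gamma=\langle B\mathbf x,\mathbf b\rangle$, we obtain

$$\langle B\mathbf x,\mathbf b\rangle^2\le\|B_-\mathbf x\|^2-\|B\mathbf x\|^2.$$

Summation over an orthonormal basis of $V_{i_0}$ yields $\|B^*\mathbf b\|^2\le\tau(\sigma')-\tau(\sigma'')$, where $B^*$ is the adjoint. By (i), $\Psi(\sigma'')\ge\Psi(\sigma')-\alpha_p^2$. Also, $E(\sigma'')\le E(\sigma')+2\alpha_p^2$. Hence

$$\|B^*\mathbf b\|\le\sqrt{2M+1}\,\alpha_p.\tag{11}$$

*Step 4: The new direction almost belongs to the old memory.* By (9) and (A3), there is a subspace $Y\subset V_{i_0}$ of dimension $j$ on which $\|B\mathbf x\|\ge\eta_0\|\mathbf x\|$. For $j=0$, take $Y=\{\mathbf 0\}$.

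The subspace $Y\oplus\mathbb R\mathbf e$ of $V_{i_p}$ has dimension $j+1$. By (10) and (A3), it contains a unit vector $\mathbf x+\beta\mathbf e$ such that

$$\|B\mathbf x+\beta\mathbf b\|\le\eta_0\alpha_p/4.$$

We claim that $|\beta|\ge\eta_0/2$. This is clear if $|\beta|\ge1/2$. Otherwise $\|\mathbf x\|\ge3/4$, and

$$|\beta|\ge\|\beta\mathbf b\|\ge\tfrac34\eta_0-\tfrac14\eta_0=\tfrac12\eta_0.$$

Consequently, the vector $\mathbf y=-\mathbf x/\beta\in Y$ satisfies $\|\mathbf b-B\mathbf y\|\le\alpha_p/2$.

Suppose that $\|\mathbf b\|\ge\alpha_p/2$. Then $\|\mathbf y\|\le\|B\mathbf y\|/\eta_0\le2\|\mathbf b\|/\eta_0$, and (11) gives

$$\|\mathbf b\|^2=\langle\mathbf b,\mathbf b-B\mathbf y\rangle+\langle B^*\mathbf b,\mathbf y\rangle\le\Big(\frac12+\frac{2\sqrt{2M+1}}{\eta_0}\Big)\alpha_p\|\mathbf b\|.$$

In either case, $\|\mathbf b\|\le C\alpha_p$, where $C$ is the constant in parentheses. It does not depend on $p$. ■

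*Foldings:* Consider any infinite script of energy at most $\delta^2$. Put

$$\bar{\mathbf w}=\mathbf e_\infty+\sum_i\theta_i\mathbf e_i,\qquad \mathbf h_i=\bar{\mathbf w}-\mathbf g_i.$$

Then $\mathbf h_i\perp V_i$, $\|\mathbf g_i\|\le1$ and $1\le\|\mathbf h_i\|^2\le\|\bar{\mathbf w}\|^2\le1+\delta^2\le2$. Define

$$\bar A_i=A_i+\mathbb R\bar{\mathbf w}=A_i\oplus\mathbb R\mathbf h_i,\qquad \bar L_i=L_i+\mathbb R\bar{\mathbf w}=L_i\oplus\mathbb R\mathbf h_i.$$

We have $\dim\bar A_i=m-1$, $\dim\bar L_i\le m-2$ and $\bar L_i\subset\bar A_i\cap\bar A_{i+1}$.

Fix an isometry $T_0:\bar L_0\to\mathbb R^m$ that takes the copy of the initial list to the actual one. A *folding* is a sequence of linear isometries $T_i:\bar A_i\to\mathbb R^m$, $i\ge1$, such that $T_{i+1}=T_i$ on $\bar L_i$ for all $i\ge0$. By (A2), every finite initial part of a folding can be continued.

Given a folding, the vector $\mathbf w^*=T_i\bar{\mathbf w}$ does not depend on $i$. Replace each regressor $\mathbf u$ of round $i$ by $T_i\mathbf u$, and keep the measurements. Since

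$$(T_i\mathbf u)^T\mathbf w^*=\langle\mathbf u,\bar{\mathbf w}\rangle=\langle\mathbf u,\mathbf g_i\rangle,$$

the resulting stream obeys (1) with noise $\pm\epsilon$.

By induction on time, the learner reads the same scalars as in the auxiliary run, and its list is the image of the auxiliary list. During round $i$ its estimates thus lie in $T_iA_i$, so that

$$\|\mathbf w_k(n)-\mathbf w^*\|\ge d(\mathbf w^*,T_iA_i)=\|\mathbf h_i\|\ge1.\tag{12}$$

This holds for every folding. It remains to choose one that is exciting. Write

$$\mathbf z_i=T_i\mathbf h_i/\|\mathbf h_i\|,\qquad \mathbf P_i=P_{T_iA_i}.$$

The matrix $\mathbf P_i$ is the sum of $\mathbf u\mathbf u^T$ over the $m-2$ distinct regressors of round $i$.

*Lemma 2 (Alignment):* Let a folding be defined up to round $s\ge1$.

a) If $\theta_{s+1}=0$, then $T_{s+1}$ can be chosen so that $\mathbf z_{s+1}=\mathbf z_s$ and

$$\mathbf P_s+\mathbf P_{s+1}\succeq\mathbf I_m-\mathbf z_s\mathbf z_s^T.\tag{13}$$

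b) For the script of Lemma 1, let $G$ be a finite set of consecutive indices $p$ with $i_p>s$ and

$$\frac1{2C}\le\sum_{p\in G}\theta_{i_p}\le\frac1C.$$

Then the folding can be continued up to round $t=\max_{p\in G}t_p$ so that

$$1-(\mathbf z_s^T\mathbf z_t)^2\ge\frac1{72C^2}.\tag{14}$$

*Proof:* a) Let $\boldsymbol\nu$ be a unit normal to $T_s\bar A_s$. Since $\dim\bar L_s\le m-2$, there is a unit vector $\boldsymbol\nu'$ orthogonal to both $\boldsymbol\nu$ and $T_s\bar L_s$. Extend $T_s|_{\bar L_s}$ to an isometry $T_{s+1}$ of $\bar A_{s+1}$ onto $(\boldsymbol\nu')^\perp$.

As $\mathbf h_{s+1}=\mathbf h_s\in\bar L_s$, we have $\mathbf z_{s+1}=\mathbf z_s$. Moreover,

$$\mathbf P_s+\mathbf P_{s+1}=2(\mathbf I_m-\mathbf z_s\mathbf z_s^T)-\boldsymbol\nu\boldsymbol\nu^T-\boldsymbol\nu'\boldsymbol\nu'^T.$$

The vectors $\mathbf z_s,\boldsymbol\nu,\boldsymbol\nu'$ are orthonormal, which gives (13).

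b) Put $\mathbf x=\sum_{p\in G}\mathbf e_{i_p}$. Fix $i$ with $s<i\le t$, and project each term onto $A_i$.

- If $i_p>i$, the projection is zero.
- If $t_p<i$, its norm is at most $C\theta_{i_p}$, by (7) and (8).
- At most one index has $i_p\le i\le t_p$, and its projection has norm at most $1$.

Hence $\|P_{A_i}\mathbf x\|\le2$.

Since $\bar{\mathbf w}\notin V_t$, a linear functional on $V_t+\mathbb R\bar{\mathbf w}$ is defined by

$$\varphi(\mathbf v+\gamma\bar{\mathbf w})=\tfrac13\langle\mathbf x,\mathbf v\rangle,\qquad\mathbf v\in V_t.$$

It vanishes on $\bar L_s$, because $\mathbf x\perp V_s$. Its norm on $A_i$ is at most $2/3$, and

$$|\varphi(\mathbf h_i)|=|\varphi(\mathbf g_i)|\le\tfrac23\le\tfrac23\|\mathbf h_i\|.$$

Its norm on $\bar A_i$ is therefore at most $2\sqrt2/3<1$. It follows that

$$\langle\mathbf v,\mathbf v'\rangle_\varphi=\langle\mathbf v,\mathbf v'\rangle-\varphi(\mathbf v)\varphi(\mathbf v')$$

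is an inner product on each $\bar A_i$ with $s<i\le t$.

Choose a unit vector $\boldsymbol\nu\perp T_s\bar L_s$. The map $T'_s=T_s|_{\bar L_s}$ is an isometry for $\langle\cdot,\cdot\rangle_\varphi$, with values in the $(m-1)$-dimensional space $\boldsymbol\nu^\perp$. For $i=s+1,\dots,t$, use (A2) to extend $T'_{i-1}|_{\bar L_{i-1}}$ to an isometry $T'_i$ from $(\bar A_i,\langle\cdot,\cdot\rangle_\varphi)$ onto $\boldsymbol\nu^\perp$. Set

$$T_i\mathbf v=T'_i\mathbf v+\varphi(\mathbf v)\boldsymbol\nu.$$

These maps are isometries for the original inner product, and they continue the folding. Finally, $\boldsymbol\nu^T\mathbf z_s=0$, whereas

$$|\boldsymbol\nu^T\mathbf z_t|=\frac{|\varphi(\mathbf g_t)|}{\|\mathbf h_t\|}\ge\frac1{3\sqrt2}\sum_{p\in G}\theta_{i_p}\ge\frac1{6\sqrt2\,C}.$$

This implies (14). ■

*Proof of Theorem 1.2 and 1.3:* Take the script of Lemma 1. Since $\theta_{i_p}\to0$ and $\sum_p\theta_{i_p}=\infty$, the indices beyond some $p_0$ can be split into consecutive finite groups whose sums lie in $[1/(2C),1/C]$.

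Define the folding arbitrarily up to round $t_{p_0}$, and apply Lemma 2a) to the next round. For each group in turn, apply Lemma 2b), and then apply Lemma 2a) to the zero entry that follows the group. If a group is processed from round $s$ to round $t$, then (13), (14) and (A4) give

$$\mathbf P_{s-1}+\mathbf P_s+\mathbf P_t+\mathbf P_{t+1}\succeq2\mathbf I_m-\mathbf z_s\mathbf z_s^T-\mathbf z_t\mathbf z_t^T\succeq\frac{1}{144C^2}\mathbf I_m.$$

There are infinitely many groups, so (3) holds with $\kappa=1/(144C^2)$. Part 3) is (12), and $1\le\|\mathbf w^*\|=\|\bar{\mathbf w}\|\le1+\delta$.

*Proof of Theorem 1.1 and 1.4:* The two hyperslabs that belong to a regressor $\mathbf u$ are

$$S^\pm=\{\mathbf w:\ 0\le\pm\mathbf u^T(\mathbf w-\mathbf w^*)\le2\epsilon\}.$$

Both contain $\mathbf w^*$, and for every $\mathbf w$,

$$|\mathbf u^T(\mathbf w-\mathbf w^*)|\le d(\mathbf w,S^+)+d(\mathbf w,S^-).$$

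Thus, if $d(\hat{\mathbf w},S_{k,n})\to0$, then $\mathbf u_n^T(\hat{\mathbf w}-\mathbf w^*)\to0$, and (3) forces $\hat{\mathbf w}=\mathbf w^*$. This proves part 1).

If a node were strongly convergent and asymptotically optimal, its limit would be such a point $\hat{\mathbf w}$. This contradicts part 3) and proves part 4). ■

## Appendix C: Proof of Theorem 2

*Proof of Theorem 2.1:* Let $\mathbf w^\circ$ belong to all $S_{k,n}$ with $n>n_0$. Choose an integer $R^*$ larger than $\|\mathbf w^\circ\|$ and than every $R_k(n_0)$. We prove by induction on $n\ge n_0$ that:

- $R_k(n)\le R^*$ for every $k$;
- if $R_k(n)=R^*$, then $\mathbf w^\circ$ belongs to the halfspaces of the estimate and of all the anchors of node $k$.

Both statements hold at $n_0$. Consider an update of node $k$. If $R<R^*$ in step 1), the node can reach radius $R^*$ only by a restart, after which all its halfspaces equal $\mathcal H$.

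If $R=R^*$, only neighbors with radius $R^*$ enter (5), and the anchors of node $k$ either satisfy the induction hypothesis or have been set to zero. Hence $\mathbf w^\circ\in K$, and there is no restart. By (A1), $\mathbf w^\circ\in H(\mathbf w_k(n+1))$, which also covers any replaced anchor. This completes the induction.

The radii are therefore bounded. They are nondecreasing integers, so they are constant after some time $n_1$.

*Proof of Theorem 2.2:* Let $R_k$ be the final radius of node $k$. For $n\ge n_1$, nothing is reset, $\|\mathbf w_k(n+1)\|\le R_k$, and

$$\mathbf w_k(n+1)\in H(\mathbf w_k(n))\cap S_{k,n+1}.$$

By (A1),

$$d(\mathbf w_k(n),S_{k,n+1})^2\le\|\mathbf w_k(n+1)-\mathbf w_k(n)\|^2\le\|\mathbf w_k(n+1)\|^2-\|\mathbf w_k(n)\|^2.$$

The sum over $n\ge n_1$ is at most $R_k^2$.

*Proof of Theorem 2.3:* Fix $k$ and $j$. Anchor $j$ exists from some time on. After $n_1$, each new estimate lies in the halfspace of that anchor. By (A1), each replacement therefore increases $\|\mathbf a_{k,j}\|^2$ by more than $4^{-j}$, and there can be only finitely many replacements.

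After the last one, all the estimates lie within $2^{-j}$ of one point. As $j$ is arbitrary, $\mathbf w_k(n)$ is a Cauchy sequence. Call its limit $\hat{\mathbf w}_k$.

If the link $l\to k$ is used infinitely often, then $R_k\ge R_l$. By assumption b), all the final radii are equal. For such a link we thus have $\mathbf w_k(n+1)\in H(\mathbf w_l(n))$ infinitely often. Passing to the limit in (A1),

$$\|\hat{\mathbf w}_k\|^2\ge\|\hat{\mathbf w}_l\|^2+\|\hat{\mathbf w}_k-\hat{\mathbf w}_l\|^2.$$

Every such link lies on a directed cycle of such links. Summing around the cycle gives $\hat{\mathbf w}_k=\hat{\mathbf w}_l$, so all the limits coincide. ■

## Appendix D: Proof of Theorem 3

*Proof of Theorem 3.1:* Use the construction of Appendix B with $\epsilon=0$. A round lasts $\ell=2(m-2)$ instants. Put

$$D_p^2=2^{4-p}f(\ell\,2^{p+2}).$$

Since $f$ is nondecreasing,

$$\sum_{\ell2^{p+2}\le n<\ell2^{p+3}}\frac{f(n)}{n^2}\ge\frac{f(\ell\,2^{p+2})}{\ell\,2^{p+4}}.$$

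Hence $\sum_pD_p^2<\infty$, and we may choose $p_0\ge2$ with $\sum_{p\ge p_0}D_p^2\le\delta^2$.

Take the script with $\theta_{2^p+1}=D_p$ for $p\ge p_0$, and all other entries zero. Continue the folding arbitrarily in odd rounds, and by Lemma 2a) in even rounds. The error bound is (12).

Call the rounds $2^p+1,\dots,2^{p+1}$ *epoch* $p$. Throughout it, $\mathbf z_i$ equals a fixed vector $\mathbf z^{(p)}$. For $i=2^p+1$ and $p\ge p_0$, the decomposition $\mathbf h_{i-1}=\mathbf h_i+D_p\mathbf e_i$ is orthogonal and is preserved by $T_i$. Therefore

$$1-\langle\mathbf z^{(p-1)},\mathbf z^{(p)}\rangle^2=\frac{D_p^2}{\|\mathbf h_{i-1}\|^2}\ge\frac{D_p^2}2.$$

Each of the epochs $p-1$ and $p$ contains at least $2^{p-2}$ disjoint pairs of rounds that satisfy (13). By (A4), for $\ell2^{p+1}\le n\le\ell2^{p+2}$,

$$\lambda(n)\ge2^{p-2}\cdot\frac{D_p^2}4=f(\ell\,2^{p+2})\ge f(n).$$

These intervals cover all large $n$.

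*Proof of Theorem 3.2:* Let $\mathbf x(n)=\mathrm{col}\{\mathbf w_k(n)-\mathbf w^*\}$ and $\boldsymbol\psi(n)=(\mathbf C(n)\otimes\mathbf I_m)\mathbf x(n-1)$. Define

$$r_k(n)=\mathbf u_{k,n}^T\boldsymbol\psi_k(n),\qquad r(n)=\Big(\sum_kr_k(n)^2\Big)^{1/2}.$$

Recursion (6) reads $\mathbf x(n)=\boldsymbol\psi(n)-\frac1n\mathrm{col}\{r_k(n)\mathbf u_{k,n}\}$. Since $\|\mathbf C(n)\|=1$ and $\|\mathbf u_{k,n}\|\le1$,

$$\|\mathbf x(n)\|^2\le\|\mathbf x(n-1)\|^2-\frac{r(n)^2}{n}.\tag{15}$$

Let $\mathbf y(n)$ be the average of the $N$ errors. Put $\bar{\mathbf x}(n)=\mathrm{col}\{\mathbf y(n),\dots,\mathbf y(n)\}$ and $\tilde{\mathbf x}(n)=\mathbf x(n)-\bar{\mathbf x}(n)$. Then $\tilde{\mathbf x}(0)=\mathbf 0$ and

$$\|\bar{\mathbf x}(n)-\bar{\mathbf x}(n-1)\|\le\frac{r(n)}n,\qquad \|\tilde{\mathbf x}(n)\|\le\rho\|\tilde{\mathbf x}(n-1)\|+\frac{r(n)}n.\tag{16}$$

By (15), $r(n)/n\to0$, so $\tilde{\mathbf x}(n)\to\mathbf 0$. The second inequality of (16) also gives

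$$\sum_{t\le n}\|\tilde{\mathbf x}(t)\|^2\le\frac1{(1-\rho)^2}\sum_{t\le n}r(t)^2.$$

For $t\le n$, compare $\bar{\mathbf x}(n)$ with $\boldsymbol\psi(t)$. By the first inequality of (16),

$$\Big(\sum_k(\mathbf u_{k,t}^T\mathbf y(n))^2\Big)^{1/2}\le r(t)+\|\tilde{\mathbf x}(t-1)\|+\sum_{s=t}^n\frac{r(s)}s.$$

Take the Euclidean norm over $t=1,\dots,n$ and apply (A5). With $c=3+(1-\rho)^{-1}$, we obtain

$$\lambda(n)\|\mathbf y(n)\|^2\le c^2\sum_{s\le n}r(s)^2.$$

Since $\sum_{n\ge s}n^{-2}\le2/s$, it follows from (15) that

$$\sum_n\frac{\lambda(n)}{n^2}\|\mathbf y(n)\|^2\le2c^2\sum_s\frac{r(s)^2}s\le2c^2\|\mathbf x(0)\|^2.$$

If $\sum_n\lambda(n)/n^2=\infty$, then $\liminf\|\mathbf y(n)\|=0$, and hence $\liminf\|\mathbf x(n)\|=0$. By (15), $\|\mathbf x(n)\|$ is nonincreasing, so it tends to zero. ■
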